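# INTRINSIC OPTIMIZATION ON THE LEVI-CIVITA FIELD IS GENERICALLY ALGEBRAIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothness condition stated in terms of the field operations and the order of the Levi-Civita field is preserved by field automorphisms. We study classes of continuous functions of one variable that have this invariance and are closed under algebraic operations and affine substitutions. If all members of such a class attain their extrema, then every member on $[0,1]$ is algebraic, to any prescribed precision, near each real point outside a countable set. In particular, the class contains no extension of the exponential function. For series of Taylor continuations of real $C^\infty$ functions, the second derivative test for convexity alone forces every coefficient function to be algebraic, and so does the intermediate value theorem or the mean value theorem. Conversely, all such series with algebraic coefficient functions lie in one invariant class in which all of these theorems hold.

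## 1. INTRODUCTION

Let $\mathcal R$ be the Levi-Civita field. Its elements are the formal series $x=\sum_{q\in\mathbb Q}x[q]d^q$ with real coefficients and with finitely many nonzero terms below any given exponent. Ordered by the sign of the leading coefficient, $\mathcal R$ is real closed and Cauchy complete, and $d$ is positive and infinitely small [2, 12]. We use the following notation.

**Definition 1.1** ($\lambda$, $O$, $o$, $\operatorname{st}$, $\mu$)**.** We write $\lambda(x)$ for the least exponent occurring in $x$, with $\lambda(0)=\infty$. We write $x=O(d^q)$ if $\lambda(x)\ge q$ and $x=o(d^q)$ if $\lambda(x)>q$. For $x=O(1)$ we put $\operatorname{st}x=x[0]$. The monad of $r\in\mathbb R$ is $\mu(r)=\{x:x-r=o(1)\}$. Intervals $[a,b]$ are taken in $\mathcal R$, and $[a,b]_{\mathbb R}$ denotes a real interval.

Ordinary differentiability on $\mathcal R$ is too weak for optimization. Shamseddine and Zeidan [16] recovered the higher order tests for local extrema by using derivate differentiability [2, 12]. Global statements are harder. Examples 2.11 and 2.14 of [16] give a twice derivate differentiable function with $f''\ge0$ that is not convex, and the convexity tests proved there assume a sign condition on the Taylor remainder. The later notion of weak local uniform differentiability yields local forms of the intermediate value, mean value and Taylor theorems [4, 14]. Global forms, including the existence of extrema, are known for analytic functions [13, 15] and for the functions definable in the o-minimal structure of Cluckers, Lipshitz and Robinson [5].

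These two groups of results rest on different kinds of definitions. The differentiability conditions use only the ordered field. The analytic theories also use the particular subfield $\mathbb R\subset\mathcal R$, which the ordered field does not determine. It is therefore natural to ask whether some stronger condition of the first kind admits the familiar transcendental functions and also yields the global theorems.

In this paper, we show that the answer is negative for every condition that is preserved by algebraic operations and affine substitutions. The counterexamples in [16] come from a field automorphism, and automorphisms also let us treat all such conditions at once. We call a class of continuous functions with these closure properties *intrinsic* if it is invariant under the automorphisms fixing some countable set (Definitions 2.1 and 2.2). We prove the following.

1. If all members of an intrinsic class attain their extrema, then every member on $[0,1]$ is a series of algebraic functions on all but countably many monads. Each partial sum approximates the function on an interval with real endpoints (Theorem 3.4). No differentiability is assumed.
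2. Suppose that $f$ and all its derivate functions on $[0,1]$ have a common Lipschitz constant. Then $f$ lies in such a class if and only if it is a series in powers of $d$ whose coefficients are continuations of smooth algebraic functions on the whole interval (Corollary 4.5).
3. A series in powers of $d$ whose coefficients are continuations of real $C^\infty$ functions lies in an intrinsic class satisfying the second derivative test for convexity if and only if all these functions are algebraic. The same holds with any of five other global theorems in place of that test (Theorem 5.2).

Several ingredients have precedents. Automorphisms of series fields and their relation to derivations are studied in [1, 10], and Kaiser [9] examines how non-Archimedean integration depends on the choice of series representation. Testing functions at generic points by means of derivations is familiar from Wilkie [17]. Lemma 3.2 combines a $\Delta$-system argument with the idea, going back to James [8], of exploiting the attainment of every supremum. Linear perturbation to obtain a unique maximizer is standard in convex analysis [11]. Lemma 4.3(2) is a Weierstrass preparation argument of the kind used in [5, 6].

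## 2. INTRINSIC CLASSES OF FUNCTIONS

In this section, we define the classes to be studied and construct the automorphisms that will act on them.

A *Nash function* on a closed interval of $\mathbb R$ or $\mathcal R$ is the restriction of an infinitely often differentiable semialgebraic function on a larger open interval [3]. A real $C^\infty$ function $u$ on $[\alpha,\beta]_{\mathbb R}$ is Nash if and only if it is *algebraic*, that is, $P(r,u(r))\equiv0$ for some nonzero real polynomial $P$. Indeed, the one-sided germs of a continuous algebraic function are convergent Puiseux series, and smoothness forces them to be Taylor series.

The *continuation* of a real $C^\infty$ function $u$ is
$$\bar u(r+h)=\sum_{j\ge0}\frac{u^{(j)}(r)}{j!}h^j\qquad(r\text{ real},\ h=o(1)).$$
Continuation respects sums, products and derivatives. If $u$ is Nash, then Tarski's principle, applied to the Taylor estimates for $u$, shows that $\bar u$ is the Nash function defined over $\mathcal R$ by the same formula.

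**Definition 2.1.** A *class* $\mathcal C$ assigns to each interval $I=[a,b]$, with $a<b$ in $\mathcal R$, a set $\mathcal C(I)$ of continuous functions $I\to\mathcal R$ such that:

- (C1) $\mathcal C(I)$ is an $\mathcal R$-algebra containing the constants and the identity;
- (C2) if $f\in\mathcal C(I)$ and $\ell:J\to I$ is affine, then $f\circ\ell\in\mathcal C(J)$;
- (C3) if $f\in\mathcal C(I)$ and $g$ is Nash on a closed interval containing $f(I)$, then $g\circ f\in\mathcal C(I)$.

Every field automorphism $\sigma$ of $\mathcal R$ preserves the order and is therefore continuous. We put $f^\sigma=\sigma\circ f\circ\sigma^{-1}$.

**Definition 2.2.** A class $\mathcal C$ is *intrinsic* if there is a countable set $\Pi\subset\mathcal R$ such that $f^\sigma\in\mathcal C(\sigma I)$ whenever $f\in\mathcal C(I)$ and $\sigma$ is a field automorphism fixing $\Pi$ pointwise.

We consider six global principles. A class satisfies one of them if the statement holds for all $I$ and all $f\in\mathcal C(I)$.

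- (P1) $f$ attains a maximum and a minimum.
- (P2) $f$ has the intermediate value property.
- (P3) If $f$ is differentiable, it satisfies the mean value theorem.
- (P4) If $f$ is differentiable and $f'=0$, then $f$ is constant.
- (P5) If $f$ is differentiable and $f'$ is nondecreasing, then $f$ is convex.
- (P6) If $f$ is twice differentiable and $f''\ge0$, then $f$ is convex.

The derivative vanishes at an interior extremum [16, Corollary 2.2]. Hence the usual arguments show that (P1) implies (P3), and that (P3) implies (P4) and (P5).

**Example 2.3.** A class whose definition involves only the ordered field $\mathcal R$ and countably many of its elements is intrinsic. Thus the derivate differentiable functions form an intrinsic class [16, Theorems 3.9–3.11]. So do the Nash functions, and they satisfy (P1) by Tarski's principle.

**Lemma 2.4.** *Let $\mathcal C$ be a class satisfying at least one of (P1)–(P6). If $\varphi\in\mathcal C(I)$ and $c\le|\varphi|\le C$ for some $0<c<C$ in $\mathcal R$, then $\varphi$ has constant sign.*

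*Proof.* The function $\chi=\varphi\cdot(\varphi^2)^{-1/2}$ belongs to $\mathcal C(I)$. It is continuous with values $\pm1$, so it is locally constant and $\chi'=\chi''=0$. Suppose it is not constant. After restricting and changing sign, we may assume that $I=[a,b]$, $\chi(a)=1$ and $\chi(b)=-1$. This violates (P2), (P3) and (P4). Either of (P5) and (P6) would make both $\chi$ and $-\chi$ convex, giving $\chi((a+b)/2)=0$. Finally, $\chi(x)+(x-a)/(b-a)$ is strictly increasing near every point, so it could attain a maximum only at $b$. Its value at $b$ is smaller than its value at $a$, so (P1) fails too. ∎

The next lemma plays the role of the overspill principle of nonstandard analysis.

**Lemma 2.5.** *Let $\mathcal C$ satisfy (P1), let $\alpha<r<\beta$ be real, and let $\eta'<\eta$ be rational. If $\varphi\in\mathcal C([\alpha,\beta])$ and $\varphi=O(d^\eta)$ on $\mu(r)$, then $\varphi=o(d^{\eta'})$ on $[r-\delta,r+\delta]$ for some real $\delta>0$.*

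*Proof.* Choose a rational $p\in(\eta',\eta)$. Since $\varphi$ is bounded,
$$F(x)=(x-r)^2+\frac{d^{2p}}{d^{2p}+\varphi(x)^2}$$
belongs to the class. The second term has standard part $1$ on $\mu(r)$, and the first has positive standard part elsewhere. Hence $m=\operatorname{st}(\min F)>0$. If $\lambda(\varphi(x))\le\eta'$, then $(\operatorname{st}x-r)^2=\operatorname{st}F(x)\ge m$. So any sufficiently small $\delta<\sqrt m$ will do. ∎

**Definition 2.6.** For a subfield $k\subset\mathbb R$ and a rational $s>0$, let $G(k,s)$ be the set of automorphisms $\sigma$ of $\mathcal R$ that fix $k$ pointwise, fix every $d^q$, and satisfy $\sigma(a)=a+O(d^s)$ for all $a\in\mathbb R$.

For such $\sigma$, continuity gives
$$\sigma(x)=\sum_q\sigma(x[q])d^q.\tag{2.1}$$
The map $D_\sigma(a)=\sigma(a)[s]$ is a derivation of $\mathbb R$ vanishing on $k$, and
$$\sigma(x)=x+D_\sigma(\operatorname{st}x)\,d^s+o(d^s)\qquad\text{for }x=O(1).\tag{2.2}$$
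Two automorphisms that agree on a subfield of $\mathbb R$ also agree on all reals algebraic over it, since they preserve the order of the roots of a polynomial.

**Lemma 2.7.** *Let $B\subset\mathbb R$ be algebraically independent over $k$, and let $h_b=O(d^s)$ be given for each $b\in B$. Then there exists $\sigma\in G(k,s)$ with $\sigma(b)=b+h_b$ for all $b\in B$.*

*Proof.* We may assume that $B$ is a transcendence basis of $\mathbb R$ over $k$. The substitution $b\mapsto b+h_b$ changes the value of a polynomial over $k$ by $O(d^s)$. It therefore defines an order preserving embedding $\iota:k(B)\to\mathcal R$ with $\iota(a)=a+O(d^s)$. Since $\mathbb R$ is a real closure of $k(B)$, the map $\iota$ extends to an order preserving embedding of $\mathbb R$.

Let $a\in\mathbb R$ have minimal polynomial $P$ over $k(B)$. As $\iota$ fixes $\mathbb Q$, we have $\iota(a)-a=o(1)$. Applying $\iota$ to $P(a)=0$ gives $P(\iota a)=O(d^s)$. On the other hand, $P(\iota a)=(\iota a-a)(P'(a)+o(1))$ with $P'(a)\ne0$. Thus $\iota(a)=a+O(d^s)$.

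Now $\sigma(x)=\sum_q\iota(x[q])d^q$ is a ring homomorphism. The additive map $N=\sigma-\mathrm{id}$ satisfies $\lambda(Nx)\ge\lambda(x)+s$. Hence $\sum_{j\ge0}(-N)^j$ converges and is the inverse of $\sigma$. ∎

**Example 2.8.** Let $f$ be the continuation of the exponential function to $[0,1]$. Since $e$ is transcendental, there is $\sigma\in G(\mathbb Q,1)$ with $\sigma(e)=e+d$. By the addition law for the exponential series, $f^\sigma/f$ is constant on each monad. It equals $1$ at $0$ and $1+d/e$ at $1$. So a class that contains $f$ and is invariant under $\sigma$ violates (P4).

**Remark 2.9.** If $\mathcal C$ is intrinsic, let $k_0$ be the countable field generated by the coefficients of the elements of $\Pi$. By (2.1), every $G(k_0,s)$ preserves $\mathcal C$. This is the only invariance used in our necessary conditions. These automorphisms preserve leading terms, so the conditions also apply to classes whose definitions mention $\lambda$, standard parts, or the monomials $d^q$.

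## 3. EXISTENCE OF GLOBAL EXTREMA

In this section, we determine the local form of the functions in an intrinsic class satisfying (P1). The main step is to pass from invariance of the class to invariance of each of its members. We begin with two properties of the order of $\mathcal R$, which reduce to classical facts about lexicographic powers of $\mathbb R$.

**Lemma 3.1.** *The following are true.*

1. *Every nonempty subset of $\mathcal R$ has a countable cofinal subset and a countable coinitial subset.*
2. *If $T$ is a nonempty open interval, there is no family $a_t<b_t$ $(t\in T)$ in $\mathcal R$ such that $b_t\le a_{t'}$ whenever $t<t'$.*

*Proof.* The elements of finite support are dense in $\mathcal R$, and there are countably many finite subsets of $\mathbb Q$. The elements supported in a given set of $m$ exponents form a copy of $\mathbb R^m$ with the lexicographic order.

(1) Otherwise $\mathcal R$ contains a strictly monotone sequence of length $\omega_1$. Choose an element of finite support between each term and its successor. Uncountably many of these have the same support, so some $\mathbb R^m$ contains a strictly monotone sequence of length $\omega_1$. But the coordinates of such a sequence become constant one after another, a contradiction.

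(2) Suppose there is such a family. Choose $h(t)\in(a_t,b_t)$ of finite support, so that $h$ is strictly increasing. The topology of $\mathcal R$ comes from the complete metric $e^{-\lambda(x-y)}$. By Baire's theorem, there is a finite set $S$, say with $m$ elements, such that $T_S=\{t:\operatorname{supp}h(t)\subset S\}$ is dense in a neighborhood of some point $t_0$. For a sufficiently large $N$ and each $c\in\mathbb R^{m+1}$, choose
$$t(c)=t_0+\sum_{i=0}^mc_id^{N+i}+o(d^{N+m})\quad\text{in }T_S.$$
Then $c\mapsto h(t(c))$ is a strictly increasing map $\mathbb R^{m+1}\to\mathbb R^m$.

No such map exists. This is clear for $m=0$. For $m>0$, the first coordinate of the map is nondecreasing and real valued, so it is nonconstant on only countably many slices $\{c_0\}\times\mathbb R^m$. On any other slice the remaining coordinates give a strictly increasing map $\mathbb R^m\to\mathbb R^{m-1}$, and induction applies. ∎

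In the next two results, *field* means countable subfield of $\mathbb R$. For $f:[0,1]\to\mathcal R$, an automorphism $\sigma$ and $t\in\mathcal R$, put
$$F_{\sigma,t}(y)=f^\sigma(y)-f(y)+ty\qquad(y\in[0,1]).$$
We say that a function *exceeds* $c$ if one of its values is greater than $c$.

**Lemma 3.2.** *Let $f$ be continuous, and fix $s$ and $t$. Suppose that $c_1,c_2,\ldots\in\mathcal R$ are such that, for every $n$ and every field $k$, some $F_{\sigma,t}$ with $\sigma\in G(k,s)$ exceeds $c_n$. Then for every field $k$ there is a single $\tau\in G(k,s)$ such that $F_{\tau,t}$ exceeds each $c_n$.*

*Proof.* First fix $n$. A *witness over $k$* is a pair $(A,\sigma)$, with $A\subset\mathbb R$ finite and $\sigma\in G(k,s)$, such that $F_{\tau,t}$ exceeds $c_n$ for every $\tau\in G(\mathbb Q,s)$ that agrees with $\sigma$ on $A$. A witness over $k$ is also a witness over each subfield of $k$.

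Witnesses exist over every field. Indeed, let $F_{\sigma,t}(\sigma x)>c_n$ and $z=f(x)$. For any $\tau$,
$$F_{\tau,t}(\tau x)=\tau z-f(\tau x)+t\,\tau x.$$
Let $A$ be the finite set of coefficients $x[q],z[q]$ with $q\le N$. If $\tau\in G(\mathbb Q,s)$ agrees with $\sigma$ on $A$, then $\tau x-\sigma x$ and $\tau z-\sigma z$ are $o(d^N)$ by (2.1). Since $f$ is continuous at $\sigma x$, the pair $(A,\sigma)$ is a witness when $N$ is large.

Write $\operatorname{td}(A/k)$ for the transcendence degree of $k(A)$ over $k$. We claim that there is a field $k_n$ with the following property:
$$\text{over every field }k\supset k_n\text{ there is a witness with }\operatorname{td}(A/k)=\operatorname{td}(A/k_n).\tag{3.1}$$
Call $(k',m)$ *adequate* if over every field there is a witness with $\operatorname{td}(A/k')\le m$. Some pair $(\mathbb Q,m)$ is adequate. Otherwise we could choose for each $m$ a field showing that $(\mathbb Q,m)$ is inadequate, and there would be no witness over the compositum of these fields.

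Choose an adequate pair $(k_n,m)$ with $m$ least. Suppose that (3.1) fails for $k'\supset k_n$. Given any field $k$, take a witness over the compositum $kk'$ with $\operatorname{td}(A/k_n)\le m$. It is a witness over $k'$, so $\operatorname{td}(A/k')\le m-1$. It is also a witness over $k$. Thus $(k',m-1)$ is adequate, a contradiction. This proves the claim.

Now let $k$ be given, and let $K_0$ be the compositum of $k$ and all the $k_n$. Using (3.1), choose recursively a witness $(A_n,\sigma_n)$ for $c_n$ over $K_{n-1}$ with $\operatorname{td}(A_n/K_{n-1})=\operatorname{td}(A_n/k_n)$, and put $K_n=K_{n-1}(A_n)$. Let $B_n$ be a maximal subset of $A_n$ that is algebraically independent over $K_{n-1}$. Since $k_n\subset K_0\subset K_{n-1}$, we have $|B_n|=\operatorname{td}(A_n/K_0)$. Hence $A_n$ is algebraic over $K_0(B_n)$.

The sets $B_n$ are disjoint, and their union is algebraically independent over $K_0$. By Lemma 2.7, there is $\tau\in G(K_0,s)$ that agrees with $\sigma_n$ on $B_n$ for every $n$. Then $\tau$ agrees with $\sigma_n$ on $K_0(B_n)$, and hence on $A_n$. So $F_{\tau,t}$ exceeds each $c_n$. ∎

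**Theorem 3.3 (Rigidity).** *Let $f:[0,1]\to\mathcal R$ be continuous and let $k_0$ be a countable subfield of $\mathbb R$. Suppose that $F_{\sigma,t}$ attains a maximum and a minimum for all $t\in\mathcal R$, all rational $s>0$ and all $\sigma\in G(k_0,s)$. Then there is a countable subfield $k\supset k_0$ of $\mathbb R$ such that $f^\sigma=f$ for all rational $s>0$ and all $\sigma\in G(k,s)$.*

*Proof.* It suffices to fix $s$ and find a field $k$ such that $f^\sigma\le f$ for all $\sigma\in G(k,s)$. We may then do the same for $-f$ and take the compositum over all $s$. All fields below contain $k_0$.

*Step 1: a maximum that is independent of the field.* Fix $t$. Let $L$ be the set of $c\in\mathcal R$ such that, for every field $k$, some $F_{\sigma,t}$ with $\sigma\in G(k,s)$ exceeds $c$. It contains all negative numbers. Let $U=\mathcal R\setminus L$. For each $c\in U$ there is a field $k$ with $F_{\sigma,t}\le c$ for all $\sigma\in G(k,s)$. By Lemma 3.1(1), one field $H_t$ serves for all $c\in U$.

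Let $k\supset H_t$, and apply Lemma 3.2 to a countable cofinal subset of $L$. We obtain $\tau\in G(k,s)$ such that $F_{\tau,t}$ exceeds every element of $L$. Its maximum exists by hypothesis, and so lies in $U$. It is also a lower bound of $U$. Thus $U$ has a least element $M(t)$, and
$$M(t)=\max\{F_{\sigma,t}(y):\sigma\in G(k,s),\ y\in[0,1]\}\quad\text{for every field }k\supset H_t.\tag{3.2}$$

*Step 2: location of the maximizers.* For finitely many values of $t$, we may use the same field in (3.2). Hence $M$ is convex and nondecreasing. Put
$$\partial(t)=\{y\in[0,1]:M(t')\ge M(t)+(t'-t)y\text{ for all }t'\in\mathcal R\}.$$
Let $H_t^*$ be the compositum of $H_t$ and all $H_{t\pm d^n}$, $n\in\mathbb N$. Suppose that $k\supset H_t^*$ and that $(\sigma,y)$ realizes the maximum in (3.2). For $t'=t\pm d^n$ we have
$$M(t')\ge F_{\sigma,t'}(y)=M(t)+(t'-t)y.$$
Since $M$ is convex and $d^n\to0$, the inequality between the outer terms holds for all $t'$. Thus $y\in\partial(t)$. In particular, $\partial(t)$ is nonempty.

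*Step 3: a unique maximizer.* If $t<t'$, $y\in\partial(t)$ and $y'\in\partial(t')$, adding the two defining inequalities gives $y\le y'$. Let $\epsilon>0$ in $\mathcal R$. By Lemma 3.1(2), there is $t\in(0,\epsilon)$ for which $\partial(t)$ consists of one point $y_t$. Choose a field $k\supset H_t^*$ containing all coefficients of $y_t$ and of $f(y_t)$. Then $f^\sigma(y_t)=f(y_t)$ for every $\sigma\in G(k,s)$. By Step 2, the maximum in (3.2) is attained at $y_t$. Therefore
$$M(0)\le M(t)=ty_t<\epsilon.$$
It follows that $M(0)\le0$. By (3.2), $f^\sigma\le f$ for all $\sigma\in G(H_0,s)$. ∎

**Theorem 3.4 (Generic Algebraicity).** *Let $\mathcal C$ be an intrinsic class satisfying (P1), and let $f\in\mathcal C([0,1])$. Then there is a countable set $E\subset\mathbb R$ with the following property. For every real $r\in(0,1)\setminus E$ there are real Nash functions $u_q$, $q\in\operatorname{supp}f(r)$, each defined near $r$, such that*
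$$f=\sum_qd^q\,\bar u_q\quad\text{on }\mu(r).$$
*Moreover, for every $n\in\mathbb N$ there is a real $\delta>0$ such that*
$$f=\sum_{q\le n}d^q\,\bar u_q+o(d^n)\quad\text{on }[r-\delta,r+\delta].$$

*Proof.* By Remark 2.9 and (P1), Theorem 3.3 applies to $f$. Let $k$ be the resulting field, and let $E$ be the set of reals algebraic over $k$. Fix a real $r\in(0,1)\setminus E$, and write $c_q=f(r)[q]$.

Every $c_q$ is algebraic over $k(r)$. Suppose not, and let $q$ be the least exception. By Lemma 2.7, there is $\sigma\in G(k(r),1)$ with $\sigma(c_q)=c_q+d$. Then (2.1) gives $\sigma f(r)-f(r)=d^{q+1}+o(d^{q+1})$. But $\sigma f(r)=f(\sigma r)=f(r)$, a contradiction.

For each $q\in\operatorname{supp}f(r)$, choose $P\in k[X,Y]$ with $P(r,c_q)=0$ and $P_Y(r,c_q)\ne0$. Let $u_q$ be the real Nash solution of $P(x,u_q(x))=0$ with $u_q(r)=c_q$. Let $0\ne h=o(1)$. As $r$ is transcendental over $k$, there is $\sigma\in G(k,\lambda(h))$ with $\sigma r=r+h$. Both $\sigma(c_q)$ and $\bar u_q(r+h)$ are roots of $P(r+h,Y)$ in $\mu(c_q)$. There is only one such root, because the difference quotients of this polynomial on $\mu(c_q)$ equal $P_Y(r,c_q)+o(1)$. Hence
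$$f(r+h)=\sigma f(r)=\sum_q\sigma(c_q)d^q=\sum_qd^q\,\bar u_q(r+h).$$

Finally, $f-\sum_{q\le n+1}d^q\bar u_q$ belongs to the class on a small interval around $r$ with real endpoints, and it is $O(d^{n+1})$ on $\mu(r)$. Lemma 2.5, with $\eta'=n$, gives the last assertion. ∎

**Corollary 3.5.** *Let $\mathcal C$ and $f$ be as in Theorem 3.4. Suppose that $f(r)=u(r)+o(1)$ for all real $r\in[0,1]$, where $u$ is real valued. Then $u$ is Nash near every point outside a countable closed set. In particular, if $u$ is analytic, then it is algebraic.*

*Proof.* Compare the coefficients of $d^0$ at real points in the last formula of Theorem 3.4. The set of points near which $u$ is not Nash is closed by definition. ∎

Thus no extension of $e^x$, $\sin x$ or $\log(1+x)$ to $[0,1]$, however it is defined at the nonreal points, belongs to an intrinsic class satisfying (P1).

## 4. DERIVATE DIFFERENTIABILITY AND NASH SERIES

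In this section, we show that a uniform bound on the derivates removes the exceptional points of Theorem 3.4. We then prove that the resulting necessary condition is also sufficient.

**Definition 4.1.** A *smooth series* is a function $\sum_nd^{q_n}\bar u_n$ on $[0,1]$, where the $u_n$ are real $C^\infty$ functions on $[0,1]_{\mathbb R}$ and the rationals $q_0<q_1<\cdots$ are finite in number or tend to infinity. It is a *Nash series* if every $u_n$ is Nash.

A function $f:[0,1]\to\mathcal R$ is *regular* if there is $M\in\mathcal R$ such that, for each $x\in[0,1]$,
$$f(y)=\sum_{j\ge0}a_j(x)(y-x)^j\qquad(y\in[0,1],\ y-x=o(1))$$
with coefficients satisfying $|a_j(x)|\le M$.

A smooth series $f$ determines its coefficient functions, since $u_n(r)=f(r)[q_n]$. Regular functions form an algebra containing the smooth series, and their expansions may be differentiated term by term. Suppose that $f$ is infinitely often derivate differentiable and that one element of $\mathcal R$ is a Lipschitz constant for $f$ and all its derivate functions. Then $f$ is regular, by the Taylor formula [16, Theorem 3.13].

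**Theorem 4.2.** *A regular function that belongs to an intrinsic class satisfying (P1) is a Nash series.*

*Proof.* We first record a Cauchy estimate. Let $\varphi$ be regular, with coefficients $a_j$ at a real point $r$. If $\varphi=O(d^\eta)$ on the part of $\mu(r)$ to one side of $r$, then every $a_j$ is $O(d^\eta)$. Indeed, for a rational $p>0$ and all but finitely many real $c>0$,
$$\lambda(\varphi(r\pm cd^p))=\min_j\,(\lambda(a_j)+jp).$$
So $\lambda(a_j)+jp\ge\eta$, and we let $p$ tend to $0$.

Let $f\in\mathcal C([0,1])$ be regular, where $\mathcal C$ is intrinsic and satisfies (P1). In the first two steps we assume that $f=O(1)$, and we put $u(r)=\operatorname{st}f(r)$ for real $r$.

*Step 1: $u$ is smooth.* By the Cauchy estimate, $v_j(r)=j!\operatorname{st}a_j(r)$ is defined for all $j$. The functions
$$F_j(x)=d^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji f\big((1-jd)x+id\big)$$
belong to $\mathcal C([0,1])$. The $j$th difference of $h^m$ with step $d$, divided by $d^j$, is $0$ for $m<j$ and $j!$ for $m=j$. For $m>j$ it is a homogeneous real polynomial of degree $m-j$ in $h$ and $d$. Expanding $f$ and $f'$ about $\operatorname{st}x$, we obtain
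$$\operatorname{st}F_j(x)=v_j(\operatorname{st}x),\qquad\operatorname{st}F_j'(x)=v_{j+1}(\operatorname{st}x).$$
By (P1), each $v_j$ is a bounded real function. Apply (P3) to $F_j$ between real points $r<r'$ and take standard parts. This gives
$$v_j(r')-v_j(r)=v_{j+1}(\rho)(r'-r)\quad\text{for some }\rho\in[r,r']_{\mathbb R}.$$
Hence every $v_j$ is continuous, and then $v_j'=v_{j+1}$. So $u=v_0$ is $C^\infty$, and $f=\bar u+o(1)$.

*Step 2: $u$ is Nash.* By Corollary 3.5, there is a nonzero real polynomial $P$ such that $P(r,u(r))$ vanishes on a nondegenerate real interval. Let $[\alpha,\beta]_{\mathbb R}$ be a maximal such interval. The function $\varphi(x)=P(x,f(x))$ is regular, belongs to the class, and is $o(1)$ on $[\alpha,\beta]$. By (P1), it is $O(d^\eta)$ there for some rational $\eta>0$.

Suppose that $\beta<1$. The Cauchy estimate shows that $\varphi=O(d^\eta)$ on all of $\mu(\beta)$. By Lemma 2.5, $P(r,u(r))$ vanishes on a real neighborhood of $\beta$, contrary to maximality. Thus $\beta=1$, and likewise $\alpha=0$. So $u$ is smooth and algebraic, and hence Nash.

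*Step 3: iteration.* For general $f$, put $f_0=f$. If $f_n\ne0$, let $q_n=\lambda(\max|f_n|)$. Steps 1 and 2 give a nonzero Nash function $u_n$ with $d^{-q_n}f_n=\bar u_n+o(1)$. The function $f_{n+1}=f_n-d^{q_n}\bar u_n$ is regular and belongs to the class. If it is nonzero, then $q_{n+1}>q_n$, since the maximum of $|f_{n+1}|$ is attained.

If the process stops, we are done. Otherwise choose a real $r\in[0,1]$ at which no $u_n$ vanishes. Then $f(r)[q_n]=u_n(r)\ne0$ for every $n$. Since $f(r)\in\mathcal R$, it follows that $q_n\to\infty$. Thus $f=\sum_nd^{q_n}\bar u_n$. ∎

Let $\mathcal S$ be the set of Nash series. It is an $\mathcal R$-algebra closed under differentiation. It is also closed under uniform limits, because in a uniformly convergent sequence the coefficient functions below any given exponent are eventually fixed.

**Lemma 4.3.** *Let $f\in\mathcal S$. Then the following are true.*

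1. *$f^\sigma\in\mathcal S$ for every automorphism $\sigma$, and $f\circ\ell\in\mathcal S$ for every affine $\ell:[0,1]\to[0,1]$.*
2. *There is a polynomial over $\mathcal R$ that has the same sign as $f$ at every point of $[0,1]$.*

*Proof.* (1) If $u$ is a real Nash function, then $\bar u^\sigma$ and $\bar u\circ\ell$ are Nash and regular. They lie in $\mathcal S$ by Theorem 4.2, applied to the class of Nash functions. The general case follows by taking linear combinations and uniform limits.

(2) Let $f\ne0$. Write its leading coefficient function as $pw$, where $p$ is a monic real polynomial whose roots lie in $[0,1]_{\mathbb R}$ and $w$ is a Nash function without zeros. After dividing by $\bar w$ and by a power of $d$, we may assume that $f=p+\rho$, where $\rho\in\mathcal S$ and $\rho=O(d^\eta)$ for some $\eta>0$.

Every real Nash function $u$ can be written uniquely as $pQ(u)+R(u)$, with $Q(u)$ Nash and $R(u)$ a polynomial of degree less than $\deg p$. Extend $Q$ and $R$ to $\mathcal S$ term by term. The iteration $g_0=1$, $g_{n+1}=1-Q(\rho g_n)$ satisfies $g_{n+1}-g_n=O(d^{(n+1)\eta})$. Its limit $g\in\mathcal S$ satisfies $g=1-Q(\rho g)$ and $g=1+O(d^\eta)>0$. Thus
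$$fg=pg+pQ(\rho g)+R(\rho g)=p+R(\rho g)$$
is the required polynomial. ∎

**Theorem 4.4.** *There is a class $\mathcal A$ that is invariant under all automorphisms of $\mathcal R$, satisfies (P1)–(P6), and contains every Nash series.*

*Proof.* Let $\mathcal A([0,1])$ consist of the continuous functions of the form
$$F=\Phi(f_1,\dots,f_m),$$
where $f_i\in\mathcal S$ and $\Phi:\mathcal R^m\to\mathcal R$ is semialgebraic. Define $\mathcal A([a,b])$ by the substitution $x\mapsto a+(b-a)x$. Conditions (C1) and (C3) are immediate. Condition (C2) and invariance follow from Lemma 4.3(1). It remains to check the six principles on $[0,1]$.

By Lemma 4.3(2), the preimage of a semialgebraic set under a tuple of Nash series is a finite union of points and intervals with endpoints in $\mathcal R$. In particular, the closed set $\{z\in[x,y]:F(z)\ge c\}$ has a largest element whenever it is nonempty. If $F(x)>c>F(y)$, then $F$ equals $c$ at this element. Applied to $\pm F$, this proves (P2).

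If $F'>0$ on $[x,y]$ and $c=F(x)$, then the largest element must be $y$. Applying this to $F(z)+\epsilon z$ for all $\epsilon>0$, we find that
$$F'\ge0\text{ on }[x,y]\quad\Longrightarrow\quad F(x)\le F(y).\tag{4.1}$$

There is a finite semialgebraic partition of $\mathcal R^m$ such that on each piece $\Phi$ agrees with a $C^1$ semialgebraic function defined on an open set [7, Chapter 7, §3]. So finitely many points divide $[0,1]$ into open intervals on each of which $F$ is differentiable and $F'$ is a semialgebraic function of the $f_i$ and $f_i'$. After a further finite subdivision, $F'$ has constant sign on each interval. By (4.1) and continuity, $F$ is monotone on the closure of each. This proves (P1), and hence (P3), (P4) and (P5).

Finally, if $F$ is twice differentiable, then $F'$ is continuous and is a semialgebraic function of $x$, the $f_i$ and the $f_i'$. Thus $F'\in\mathcal A([0,1])$. If $F''\ge0$, then $F'$ is nondecreasing by (4.1), so (P6) follows from (P5). ∎

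**Corollary 4.5.** *A regular function belongs to an intrinsic class satisfying (P1) if and only if it is a Nash series.*

**Remark 4.6.** The class $\mathcal A$ contains $|x-\frac12|$, so exceptional points do occur in Theorem 3.4. It also contains $\sum_nd^nx^n/n!$, so the series in that theorem need not terminate.

## 5. DERIVATIVE TESTS FOR CONVEXITY

In this section, we drop the assumption that extrema exist. For continuations of real smooth functions, any one of the six principles already forces algebraicity. Example 2.8 relied on a functional equation. The following result needs none.

**Proposition 5.1.** *Let $u:[0,1]_{\mathbb R}\to\mathbb R$ be differentiable, and suppose that $P(r,u(r))$ has at most countably many zeros for every nonzero real polynomial $P$. Let $f:[0,1]\to\mathcal R$ satisfy $f(x)=u(\operatorname{st}x)+o(1)$. Suppose also that, for some rational $s>0$,*
$$f(y)-f(x)=u'(\operatorname{st}x)(y-x)+o(d^s)\quad\text{whenever }y-x=O(d^s).\tag{5.1}$$
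*Then an intrinsic class containing $f$ satisfies none of (P1)–(P6).*

*Proof.* Let $\mathcal C$ be such a class, and let $k_0$ be as in Remark 2.9. We construct a derivation $D$ of $\mathbb R$ over $k_0$ such that
$$w(r)=D(u(r))-u'(r)D(r)\qquad(r\in[0,1]_{\mathbb R})$$
takes values on both sides of $1$ but never equals $1$.

For a subfield $K\subset\mathbb R$, let $X(K)$ be the set of $r\in[0,1]_{\mathbb R}$ such that $r$ and $u(r)$ are algebraically dependent over $K$. By hypothesis, $|X(K)|\le|K|$. We may therefore choose $r_0,r_1$ such that $r_0,u(r_0),r_1,u(r_1)$ are algebraically independent over $k_0$. Take these as the first four elements of a transcendence basis $(b_\alpha)_{\alpha<\mathfrak c}$ of $\mathbb R$ over $k_0$, indexed by the initial ordinal $\mathfrak c$ of the continuum.

Let $\partial_\alpha$ be the partial derivation with respect to $b_\alpha$. Each real number is annihilated by all but finitely many $\partial_\alpha$. The derivations of $\mathbb R$ over $k_0$ are exactly the sums $D=\sum_\alpha\delta_\alpha\partial_\alpha$ with $\delta_\alpha\in\mathbb R$, and for these
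$$w(r)=\sum_\alpha c_\alpha(r)\delta_\alpha,\qquad c_\alpha(r)=\partial_\alpha(u(r))-u'(r)\partial_\alpha(r).\tag{5.2}$$
If all $c_\alpha(r)$ vanish, then $w(r)=0$. Otherwise let $\alpha(r)$ be the largest index with $c_\alpha(r)\ne0$.

Put $K_\alpha=k_0(b_\beta:\beta\le\alpha)$. If $\alpha(r)=\alpha$, then $r\in X(K_\alpha)$. For otherwise some derivation over $K_\alpha$ would send $r$ to $0$ and $u(r)$ to $1$. For that derivation $w(r)=1$, whereas (5.2) gives $w(r)=0$. Hence fewer than $\mathfrak c$ points have $\alpha(r)=\alpha$.

We now choose the $\delta_\alpha$ recursively. Once the earlier ones are fixed, each point with $\alpha(r)=\alpha$ excludes exactly one value of $\delta_\alpha$ through the requirement $w(r)\ne1$. So every real half-line contains a permissible value. In particular, we can also arrange that
$$w(r_0)=\delta_1-u'(r_0)\delta_0<1<\delta_3-u'(r_1)\delta_2=w(r_1).$$

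By Lemma 2.7, there is $\sigma\in G(k_0,s)$ with $\sigma(b_\alpha)=b_\alpha+\delta_\alpha d^s$, and then $D_\sigma=D$. For every $x\in[0,1]$, (2.2) and (5.1) give
$$(f^\sigma-f)(\sigma x)=\big(\sigma f(x)-f(x)\big)-\big(f(\sigma x)-f(x)\big)=w(\operatorname{st}x)\,d^s+o(d^s).$$
Thus $\varphi=d^{-s}(f^\sigma-f)-1$ belongs to $\mathcal C([0,1])$, changes sign, and satisfies $d\le|\varphi|\le d^{-1}$. Lemma 2.4 completes the proof. ∎

**Theorem 5.2 (Necessary and Sufficient Conditions).** *Let $f=\sum_nd^{q_n}\bar u_n$ be a smooth series. Then the following are equivalent.*

1. *Every $u_n$ is algebraic.*
2. *$f$ belongs to an intrinsic class satisfying all of (P1)–(P6).*
3. *$f$ belongs to an intrinsic class satisfying at least one of (P1)–(P6).*

*Proof.* Theorem 4.4 shows that (1) implies (2), and (2) clearly implies (3). Let $\mathcal C$ be a class as in (3). It suffices to prove the following claim: if $g\in\mathcal C([0,1])$ and $g=\bar u+O(d^\eta)$, with $u$ smooth and $\eta>0$ rational, then $u$ is algebraic. Indeed, $\mathcal C$ contains the Nash functions, so the claim applies inductively to
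$$d^{-q_n}\Big(f-\sum_{i<n}d^{q_i}\bar u_i\Big).$$

Suppose that $u$ is not algebraic. Let $P$ be a nonzero real polynomial, so that $v(r)=P(r,u(r))$ is not identically zero. We show that $v$ has no flat point, that is, no point at which $v$ and all its derivatives vanish.

Otherwise the flat points form a nonempty proper closed subset of $[0,1]_{\mathbb R}$. So there is an interval $J\subset[0,1]$ with distinct real endpoints whose only flat point is one endpoint $\alpha$. The other real zeros of $v$ in $J$ are isolated, and hence countable. Choose a real $c\in(0,1)$ that is not of the form $(z-\alpha)/(z'-\alpha)$ for two such zeros. Put $\varphi(x)=P(x,g(x))$, so that $\varphi=\bar v+O(d^\eta)$, and let
$$\psi(x)=\varphi(x)^2+\varphi\big(\alpha+c(x-\alpha)\big)^2\qquad(x\in J).$$
On $J\cap\mu(\alpha)$ we have $\bar v=0$, and so $\psi=O(d^{2\eta})$. Elsewhere on $J$ we have $\operatorname{st}\psi>0$, by the choice of $c$. Hence $\psi-d^\eta\in\mathcal C(J)$ changes sign, although its absolute value lies between $d^\eta/2$ and $d^{-1}$. This contradicts Lemma 2.4.

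Thus all zeros of $v$ are isolated, and so there are finitely many. As $P$ was arbitrary, $u$ satisfies the hypothesis of Proposition 5.1. Moreover, $g$ satisfies (5.1) with $s=\eta/2$. So $\mathcal C$ satisfies none of the six principles, a contradiction. ∎

**Remark 5.3.** Condition (5.1) also holds when $u$ is continued on each monad by its Taylor polynomial of a fixed degree $n\ge1$. So Proposition 5.1 excludes these continuations as well, for every transcendental analytic $u$. For arbitrary continuous functions, our algebraicity result is Theorem 3.4, which assumes (P1). We do not know whether one of the other principles would suffice there.
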